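\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{cov}

\title{\bf Dimension Matters: Tight Oracle and Communication\\ Bounds for Ill-Conditioned Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton-type methods with compressed Hessians remove the condition number from the cost of federated optimization, but only near the solution. We study what it costs to remove it globally. Suppose that $n$ clients hold arbitrary Lipschitz convex losses on $\R^d$, that $n$ is at least a fixed power of $d$, and that the accuracy is a sufficiently small inverse polynomial. Cutting-plane methods use $\tO(d)$ oracle queries and $\tO(d^2)$ bits per client. We prove that the query complexity is $\tT(\sqrt d)$ per client. The lower bound counts how often clients are contacted, and it holds with exact Hessians, unlimited messages and polynomially many local queries. Among first-order methods with at most $d/100$ queries per client, we prove that the communication complexity is $\tT(d^{7/5})$ bits per client. If clients keep no state, it is $\tT(d^{3/2})$.
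\end{abstract}

\tableofcontents

\section{Introduction}

A server and $n$ clients wish to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only client $i$ has access to $f_i$. Every $f_i$ is convex and $G$-Lipschitz, and $f$ has a minimizer $x^*$ with $\|x^*\|\le R$. With probability at least $2/3$, the server must output $x$ with $f(x)\le f^*+\varepsilon$, where $f^*:=f(x^*)$. The losses need not be smooth or similar to each other.

The cost of gradient methods is a power of a condition number, here $GR/\varepsilon$. We are interested in the ill-conditioned regime, where this ratio is a large power of $d$. We fix an arbitrary integer $a\ge2$ and assume throughout that $n\le d^a$, that $GR/\varepsilon\le d^a$, and that $d$ is large in terms of $a$. Constants may depend on $a$, and so may the powers of $\log d$ hidden by $\tO$ and $\tT$. The symbol $\poly$ denotes a power of $d$ whose exponent does \emph{not} depend on $a$. A cost \emph{per client} is a total cost divided by $n$.

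\subsection{Methods that avoid the condition number}

One line of work compresses second-order information. NewtonLearn \cite{NL}, FedNL \cite{FedNL} and the Basis Learn methods of Qian, Islamov, Safaryan and Richt\'arik \cite{BL} can run with $O(d)$ floats per client per round, and their local rates are independent of the condition number. The neighborhood in which these rates hold does depend on the conditioning. This leaves open how often, and at what length, clients must communicate when the method starts far from the solution.

Cutting-plane methods \cite{NY} are global. They solve \eqref{eq:problem} with $\tO(nd)$ queries and $\tO(nd^2)$ bits; see \cite{TL} for the distributed version. The method of \cite{Dong} is better when each $f_i$ depends on few coordinates, but it also makes $\tO(nd)$ queries in general. For structured problems, Ghadiri et al.\ \cite{Ghadiri}, improving on \cite{VWW}, obtain $\tO(nd+d^2)$ bits for least squares and $\tO(nd^{3/2}+d^2)$ bits for polynomially conditioned linear programs.

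The known lower bounds are far smaller. Korhonen and Alistarh \cite{KA} show that each client needs about one vector's worth of bits. The finite-sum bounds of Woodworth and Srebro \cite{WS} need a dimension that grows with $n$, and those of Arjevani and Shamir \cite{AS} concern a restricted class of methods. For $n\gg d$ and general methods, the cost per client was thus only known to lie between $1$ and $d$ queries, and between $d$ and $d^2$ bits, up to logarithms.

\section{Motivation and Contributions}

\subsection{The model}

A method is a sequence of \emph{contacts}. In a contact, the server sends a nonempty bit string to a client of its choice. That client makes adaptive oracle queries to its own loss and replies. Randomness is shared and computation is free. A client knows only the randomness, its messages and its oracle answers. A \emph{stateless} client forgets the messages and answers after each contact.

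A \emph{first-order oracle} returns $f_i(x)$ and a subgradient $\nabla f_i(x)$, whose choice is part of the instance. A \emph{neighborhood oracle} returns the whole restriction of $f_i$ to the ball of radius $Rd^{-7}$ around $x$, and therefore all derivatives that exist at $x$.

\subsection{Contacting fewer clients}

A cutting-plane method asks every client about each of its $\tO(d)$ cuts. After Gaussian smoothing, however, a few function values from each client suffice to decide how important that client is near the current point. A sample of $\poly$ clients then describes the smoothed objective on a ball whose radius is about one standard deviation. We show that, in suitable coordinates, $\tO(\sqrt{d/\rho})$ balls of radius $\rho$ are enough to solve the problem. For $\rho=1$ this gives $\tO(\sqrt d)$ queries per client.

\subsection{Reusing vectors}

A client that stores $r$ samples of the smoothing distribution can be sent a displacement of length about $\sqrt r$ as $r$ coefficients. The reconstruction error acts as additional smoothing. So a ball of radius $\rho$ can be explored cheaply once $\tO(\rho^2)$ vectors are stored, and a client receives $\tO(\rho^2+\sqrt{d/\rho})$ full vectors in total. The best choice is $\rho=d^{1/5}$, which gives $\tO(d^{2/5})$ vectors. Our lower bound shows that this exponent is optimal.

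\begin{table}[t]
\centering
\caption{Cost per client when $n\ge\poly$ and $\varepsilon\le GR/(nd^7)$. The two lower bounds on bits concern first-order methods with at most $d/100$ queries per client.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
& Queries & Bits & Bits, stateless clients\\
\midrule
Cutting planes & $\tO(d)$ & $\tO(d^2)$ & $\tO(d^2)$\\
Theorem~\ref{th:upper} & $\tO(\sqrt d)$ & $\tO(d^{7/5})$ & $\tO(d^{3/2})$\\
Theorem~\ref{th:lower} & $\Omega(\sqrt d/\log d)$ & $\Omega(d^{7/5}/\log^{2/5}d)$ & $\Omega(d^{3/2}/\log d)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

The following statements hold in the regime of Table~\ref{tab}.

\paragraph{(1) The oracle complexity of finite sums.} Minimizing a sum of $n$ convex functions on $\R^d$ takes $\tT(n\sqrt d)$ queries.

\paragraph{(2) Hessians do not reduce participation.} Clients must be contacted $\Omega(\sqrt d/\log d)$ times on average, even for smooth and strongly convex losses with polynomial condition number. This covers Newton-type methods with any basis, compressor or client selection rule, and with any polynomial number of local steps. A first-order method attains the bound up to logarithms.

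\paragraph{(3) The communication complexity.} Every first-order method either makes $\Omega(d)$ queries per client, as cutting planes do, or sends $\widetilde\Omega(d^{7/5})$ bits per client. Our method sends $\tO(d^{7/5})$ bits and makes $\tO(d^{4/5})$ queries per client. For stateless clients the tight exponent is $3/2$.

\section{Gaussian Smoothing and Client Sampling}\label{sec:smooth}

In Sections~\ref{sec:smooth} and~\ref{sec:method} we scale so that $G=R=1$. We also add to each $f_i$ the distance to the unit ball, which changes neither $x^*$ nor $f^*$. Let $\xi\sim N(0,I_d)$ and
\[
\Lambda:=\lceil\log d\rceil,\qquad J:=a+4,\qquad w:=d\Lambda^{J+6},\qquad \lambda_j:=\Lambda^j,\qquad \pi_j\propto d^{-j}\quad(0\le j\le J),
\]
with $\sum_j\pi_j=1$. For $y=(m,S)\in\R^d\times\R^{d\times d}$, let $\|y\|^2:=\|m\|^2+\|S\|_{\rm F}^2$ and
\[
F(y):=\sum_{j=0}^J\pi_j\,\E f(m+\lambda_jS\xi).
\]
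This function is convex, depends on $S$ only through $SS^\top$, is nondecreasing in $SS^\top$, and satisfies $F(m,S)\ge F(m,0)=f(m)$. We mix several scales because the tail of a convex function at one scale is controlled by its typical value at the next.

The method works in phases, each with its own affine coordinates. The Gaussian width of a set is $\omega(K):=\E\sup_{x\in K}\ip{\xi}{x}$.

\begin{assumption}[Start of a phase]\label{as:phase}
The server has a number $\Delta\in[\varepsilon/\Lambda,5]$ and a compact convex set $K$ such that, in the current coordinates,
(i) $0,x^*\in K$ and $\omega(K)\le w$;
(ii) $F(0,\Lambda I)\le f^*+\Lambda\Delta$.
\end{assumption}

The server first collects all $f_i(0)$ and $\nabla f_i(0)$. Let $g_0$ be the average of these subgradients, and put
\begin{gather*}
D_i(x):=f_i(x)-f_i(0)-\ip{\nabla f_i(0)}{x}\ge0,\qquad D:=\tfrac1n\textstyle\sum_iD_i,\\
V(y):=\Delta+\textstyle\sum_j\pi_j\E D(m+\lambda_jS\xi)=F(y)-f(0)-\ip{g_0}{m}+\Delta,\\
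\cD:=K\times\{S=S^\top:\ I\preceq S\preceq8\Lambda I\}.
\end{gather*}

\begin{lemma}\label{lm:basic}
Under Assumption~\ref{as:phase}, each $f_i$ is $O(1)$-Lipschitz and $\cD$ has diameter at most $d^2$. For $y\in\cD$ we have $V(y)\le F(y)-f^*+O(d^2\Delta)$. On the ball of radius $1/8$ around $y$, the function $V$ and its first two derivatives are $O(d\,V(y))$.
\end{lemma}

We describe the method through an idealized access to $V$.

\begin{definition}
In a \emph{visit} to $y\in\cD$ with precision $\delta$, the server is told the number $\tilde V$ obtained by rounding $V(y)$ down to the grid $\exp(\mathbb Z+U)$. It may then request $V(y')$ for points with $\|y'-y\|\le1/8$, rounded down to the grid $\delta\tilde V(\mathbb Z+U)$. Each $U$ is a fresh uniform variable on $[0,1]$.
\end{definition}

The next lemma implements visits. Reweighting nearby Gaussians is used in \cite{ReSQue}, and encoding by coefficients on shared random vectors in \cite{CORE}. Here the random vectors must be transmitted, because only the server knows the current coordinates.

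\begin{lemma}\label{lm:sim}
Let Assumption~\ref{as:phase} hold and let $\rho\ge1$. Suppose a procedure makes $\poly$ visits and requests, with precision $1/\poly$. Suppose its visits form $N$ groups of $O(\rho^2)$ visits, each within distance $2\rho$ of the first visit in its group.
\begin{itemize}
\item[(i)] With probability $1-O(1/d)$, the procedure can be simulated exactly using $\tO(nN\rho^2+\poly)$ queries and $\tO(n(d\rho^2+Nd+N\rho^4)+\poly)$ bits. For $\rho=1$ the clients can be stateless.
\item[(ii)] Let $y$ be the last point visited. The server can draw an unbiased estimate $\hat f$ of $f$ that is $d^{O(a)}$-Lipschitz and equals an affine function plus a nonnegative combination of $\poly$ losses. With probability $1-O(1/d)$, its smoothing $\hat F$ satisfies
\[
|\hat F(y)-F(y)|+\|\nabla\hat F(y)-\nabla F(y)\|\le d^{-7}V(y).
\]
\end{itemize}
\end{lemma}

We also need an inequality for gradients of convex functions. It takes the place of Pisier's $K$-convexity inequality \cite{Pisier}, which concerns symmetric sets. Related width estimates for nonsymmetric sets were proved by Bizeul and Klartag \cite{BK}. For maps $u,v:\R^d\to\R^d$, write $\cov(u,v):=\E\ip{u(\xi)}{v(\xi)}-\ip{\E u(\xi)}{\E v(\xi)}$.

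\begin{lemma}\label{lm:cov}
Let $\psi,\phi$ be convex functions on $\R^d$ whose Lipschitz constants have product at most $L$. Then $\cov(\nabla\psi,\nabla\phi)\ge0$, and for every integer $k\ge1$,
\[
\big\langle\E[\nabla\psi(\xi)\xi^\top],\ \E[\nabla\phi(\xi)\xi^\top]\big\rangle\le4k^2\big(\cov(\nabla\psi,\nabla\phi)+2^{-k}L\big).
\]
\end{lemma}

\section{The Method}\label{sec:method}

Fix $\rho\in[1,d^{1/5}]$. A phase minimizes the convex function
\[
\Phi(m,S):=F(m,S)-\frac\Delta d\log|\det S|\qquad\text{over }\cD.
\]
The vector $m$ becomes the next origin, and the matrix $S$ determines the next basis. The lemmas of this section are stated under Assumption~\ref{as:phase}. The first provides a version of the ball oracle of \cite{Ball}.

\begin{lemma}\label{lm:ball}
Let $y_0\in\cD$, $t\le f^*+O(\Lambda\Delta)$ and $\eta\ge\Delta/\poly$. There is a procedure ${\sf Ball}(y_0,t,\eta)$ that makes one group of visits as in Lemma~\ref{lm:sim} and returns one of the following:
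\begin{itemize}
\item a point $y\in\cD$ with $\Phi(y)\le t+\eta$;
\item a unit vector $u$ with $\ip{u}{c-y_0}\ge\rho$ for all $c\in\cD$ such that $\Phi(c)\le t$.
\end{itemize}
\end{lemma}

Algorithm~\ref{alg} calls $\sf Ball$ between the best point so far and the mean of a log-concave density, which multiplies the margin of each cut by $T$. Cutting at a sampled mean follows \cite{BV}, and a similar amplification of margins appears in \cite{OG}. The initial density is the one that defines the Wills functional; see \cite{Mourtada} for its role in prediction. It makes the number of cuts depend on the width of $K$.

\begin{algorithm}[h]
\caption{${\sf Search}(t)$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $T=\lceil\sqrt{w/\rho}\,\rceil$; $s=T\rho/20$; $\eta_0=d^{-20}\Delta$
\STATE \textbf{Initialization:} $\bar y=(0,I)$; $g=3\Lambda\Delta$; density $p(m,S)\propto\exp\big(-\frac{\dist(m,K)^2+\|S\|_{\rm F}^2}{2s^2}\big)$ on pairs with $S=S^\top$
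\WHILE{$g>\eta_0$}
\STATE Compute $z$ within distance $s$ of the mean of $p$, and its projection $z'$ onto $\cD$
\IF{$\|z'-z\|\ge10s$}
\STATE $u=(z'-z)/\|z'-z\|$
\ELSE
\STATE Call ${\sf Ball}\big(\bar y+(z'-\bar y)/T,\ t+(1-1/T)g,\ g/(2T)\big)$
\ENDIF
\STATE If a point was returned, set $\bar y$ to this point and $g\leftarrow(1-\frac1{2T})g$
\STATE Otherwise \emph{cut}: multiply $p(y)$ by $\exp\big(-(5-\ip{u}{y-z}/s)_+\big)$ and normalize
\STATE If at least $3(w/s+1)$ cuts have been made, report failure and stop
\ENDWHILE
\STATE \textbf{return} $\bar y$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:search}
Bisection over $t$ with Algorithm~\ref{alg} finds $y\in\cD$ with $\Phi(y)\le\min_\cD\Phi+2\eta_0$, using $\tO(\sqrt{d/\rho})$ calls of $\sf Ball$.
\end{lemma}

The server visits this point $y=(m,S)$, draws $\hat f$ from Lemma~\ref{lm:sim}(ii), collects $f(m)$, and sets
\[
K':=\{x\in K:\ \hat f(x)\le f(m)+\Lambda^2\Delta\}.
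\]

\begin{lemma}\label{lm:next}
With probability $1-O(\Lambda^{-2})$, conditions (i) and (ii) of Assumption~\ref{as:phase} hold for $K'$ and $\Delta/2$ in the coordinates $x'$ given by $x=m+Sx'/\Lambda$.
\end{lemma}

The method runs phases until $\Lambda\Delta\le\varepsilon$ and outputs the current origin.

\begin{theorem}[Upper bounds]\label{th:upper}
For every $\rho\in[1,d^{1/5}]$, the method solves \eqref{eq:problem} with
\[
\tO\big(n\sqrt d\,\rho^{3/2}+\poly\big)\ \text{first-order queries}\qquad\text{and}\qquad\tO\big(nd^{3/2}\rho^{-1/2}+\poly\big)\ \text{bits},
\]
counting both directions. For $\rho=1$ the clients can be stateless.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}[Lower bounds]\label{th:lower}
Let $n\ge10$ and $\varepsilon\le GR/(nd^7)$. Consider a randomized method that solves \eqref{eq:problem} with at most $d^a$ queries per client.
\begin{itemize}
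\item[(i)] Even with neighborhood oracles and messages of unlimited length, it needs $\Omega(n\sqrt d/\log d)$ contacts that contain a query.
\item[(ii)] If it uses first-order oracles and at most $nd/100$ queries in total, then the server must send $\Omega(nd^{7/5}/\log^{2/5}d)$ bits.
\item[(iii)] If it uses first-order oracles and stateless clients, then the number of queries plus the number of bits sent by the server is $\Omega(nd^{3/2}/\log d)$.
\end{itemize}
\end{theorem}

The instance combines four known devices: a chain of hidden directions \cite{Nem}, a wall that hides the chain from long queries \cite{Bubeck}, a random owner for each link \cite{AS}, and a penalty for leaving a random subspace \cite{MSSV}. The new point is that a client confined to $T$ dimensions cannot trigger a link whose slack is a large multiple of $\sqrt T$, while each further dimension costs $\Omega(d)$ bits.

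Let $p=\lfloor d/2\rfloor$, $q=d-p$, $\tau=\log d$, and write $x=(u,z)\in\R^p\times\R^q$. For (i) and (iii), let $T=\lfloor\sqrt q/(2\tau)\rfloor$ and $\beta=4\tau$. For (ii), let $T=\lfloor(q/(30\tau))^{2/5}\rfloor$ and $\beta=30\sqrt T$. In both cases
\begin{equation}\label{eq:param}
\beta\ge4\tau,\qquad\tau\beta T^2\le q.
\end{equation}
Draw independently a uniform orthonormal system $v_1,\dots,v_T$ in $\R^q$, a standard Gaussian matrix $Y\in\R^{p\times q}$, and uniform owners $o_1,\dots,o_T\in[n]$. Put $v_{T+1}=0$ and
\[
W_j(z):=\frac12\|z\|^2-\frac12\sum_{l\le j}\big(|\ip{v_l}{z}|-\tau\big)_+^2.
\]
In an orthonormal basis that extends the $v_l$, this is a sum of Huber functions and squares, so it is convex. Let $\gamma_j$ be the Minkowski functional of $\{W_j\le q\}$. The wall, the links and the losses are
\begin{gather}
\varphi_j(x):=\max\big\{1,\ \gamma_j(z),\ d^4\|u-Yz\|_\infty\big\},\qquad L_l(x):=\ip{v_l-v_{l+1}}{z}/\beta,\notag\\
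f_i(x):=\max\Big\{\varphi_T(x),\ \max_{l:\,o_l=i}L_l(x)\Big\}-\frac{\ip{v_1}{z}}{nT\beta}.\label{eq:hard}
\end{gather}
The first-order oracle treats the $\ell_\infty$ term as a maximum of $2p$ linear terms and differentiates the first maximal term in a fixed order.

Part (i) carries over to the function class in which Newton-type methods are analyzed.

\begin{corollary}\label{cor:smooth}
The bound of Theorem~\ref{th:lower}(i) holds at accuracy $1/(10n)$ for $C^\infty$ strongly convex losses and oracles that return all derivatives. The inverse of the strong convexity constant, the distance to the minimizer, and the Lipschitz constants of the gradients and Hessians can all be polynomial in $nd$.
\end{corollary}

\section{Extensions}

Three questions remain open. First, the exponent of the additive term in Theorem~\ref{th:upper} is large, so our bounds are tight only for large $n$. The method also runs many rounds with small groups of clients, and it is not meant for practical use. Second, Theorem~\ref{th:lower}(ii) does not cover methods with many more than $d$ queries per client, since such clients can learn $Y$ themselves. Third, we do not know whether one method can attain $\tO(\sqrt d)$ queries and $\tO(d^{7/5})$ bits per client simultaneously.

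\appendix
\part*{Appendix}

An event is \emph{negligible} if its probability is smaller than every inverse power of $d$. We repeatedly use \emph{Gaussian comparison}: the expectation of a convex function of a centered Gaussian vector is nondecreasing in the covariance.

\section{Proofs for Section~\ref{sec:smooth}}

Write $\|h\|_{y,k}:=\sum_j\pi_j\big(\E|h(m+\lambda_jS\xi)|^k\big)^{1/k}$.

\subsection{Proof of Lemma~\ref{lm:basic}}

Let $x_0+Ax$ be the original variable. Because of the added distance term, $f-f^*\ge\|x_0+Ax\|-1$. Since $\pi_0\ge1/2$, Assumption~\ref{as:phase}(ii) gives
\[
\sqrt{2/\pi}\,\Lambda\|A\|\le\E\|x_0+\Lambda A\xi\|\le1+2\Lambda\Delta.
\]
So $\|A\|=O(1)$, and the losses are $O(1)$-Lipschitz. The diameter of $K$ is at most $\sqrt{2\pi}\,w$, so that of $\cD$ is at most $d^2$.

A closed convex set of standard Gaussian measure at least $0.98$ contains the centered ball of radius $2$, since otherwise it lies in a half-space of smaller measure. By Markov's inequality, $\{f\le f^*+100\Lambda\Delta\}$ contains $\Lambda\xi$ with probability at least $0.98$. It therefore contains the ball of radius $2\Lambda$, and $\|g_0\|\le50\Delta$. This gives $V(y)\le F(y)-f^*+O(d^2\Delta)$ on $\cD$.

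The last claim needs two lemmas, which we also use later.

\begin{lemma}\label{lm:change}
Let $y\in\cD$, $\|y'-y\|\le1/8$, and let $h$ have at most linear growth. Then $\|h\|_{y',2}=O(\|h\|_{y,4})$. The function $y'\mapsto\sum_j\pi_j\E h(m'+\lambda_jS'\xi)$ and its first two derivatives in unit directions are $O(\|h\|_{y,2})$.
\end{lemma}
\begin{proof}
Fix $j$ and use coordinates in which $m+\lambda_jS\xi$ is standard. Since $\lambda_jS\succeq I$, the vector $m'+\lambda_jS'\xi$ becomes $b+(I+Z)\xi$ with $\|b\|^2+\|Z\|_{\rm F}^2\le1/64$. The eigenvalues of its covariance lie in $[0.76,1.27]$, and their squared deviations from $1$ sum to $O(1)$. The density ratio $L$ factorizes in the eigenbasis. As $1.27<4/3$, this gives $\E L^4=O(1)$.

The first two derivatives of $L$ in a unit direction are $L\sigma$ and $L(\sigma^2+\sigma')$. In the standardized perturbed variable $\zeta$, both $\sigma$ and $\sigma'$ have the form $c+\ip e\zeta+\zeta^\top M\zeta-\tr M$ with $|c|,\|e\|,\|M\|_{\rm F}=O(1)$. Their moments of fixed order under the perturbed law are thus $O(1)$. By Cauchy--Schwarz, both derivatives of $L$ have $L^2$ norm $O(1)$. A second application of Cauchy--Schwarz gives all the claims.
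\end{proof}

For $j<J$, a \emph{test point of level $j$} for $y$ is a random vector
\[
X_j=m+\tfrac12\lambda_{j+1}S\xi+\nu,
\]
where, given $\xi$ and possibly other variables, $\nu$ is a centered Gaussian with covariance at most $I$.

\begin{lemma}\label{lm:tail}
Let $y\in\cD$, and let $b_{ij}$ be the least $b$ with $\Prob(D_i(X_j)\le b)\ge0.99$. Then
\[
\|D_i\|_{y,4}\le\Delta+\sum_{j<J}\pi_jb_{ij},\qquad\sum_{j<J}\pi_j\E D(X_j)\le d\,(V(y)-\Delta).
\]
\end{lemma}
\begin{proof}
Let $C=\{u:D_i(m+\frac12\lambda_{j+1}Su)\le b_{ij}\}$. By symmetry of $\nu$, with probability at least $0.98$ we have $D_i\le b_{ij}$ at both $X_j$ and $X_j-2\nu$. Convexity gives $\Prob(\xi\in C)\ge0.98$, so $C$ contains the ball of radius $2$. Hence $\frac\Lambda2C$ contains the $(\Lambda-2)$-neighborhood of $C$. By Gaussian concentration,
\[
\Prob\big(D_i(m+\lambda_jS\xi)>b_{ij}\big)=\Prob\big(\xi\notin\tfrac\Lambda2C\big)\le e^{-(\Lambda-2)^2/2}.
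\]
At every level the $L^8$ norm of $D_i$ is $O(d^2)$. So its $L^4$ norm at level $j<J$ is at most $b_{ij}+\Delta/2$. Level $J$ contributes $O(\pi_Jd^2)\le\Delta/2$, because $\Delta\ge d^{-a}/\Lambda$. This proves the first bound.

Since $\frac14\lambda_{j+1}^2S^2+I\preceq\lambda_{j+1}^2S^2$, Gaussian comparison gives $\E D(X_j)\le\E D(m+\lambda_{j+1}S\xi)$. The second bound follows from $\pi_j=d\pi_{j+1}$.
\end{proof}

Markov's inequality gives $b_{ij}\le100\,\E D_i(X_j)$, and hence $\|D\|_{y,4}\le100\,d\,V(y)$. Lemma~\ref{lm:change} now gives the last claim of Lemma~\ref{lm:basic}.\qed

\subsection{Proof of Lemma~\ref{lm:sim}}

We analyze the simulation along the \emph{ideal run}, in which the procedure receives roundings of the true values. The points of this run are independent of all randomness introduced below. The simulation follows the ideal run until some rounded answer differs.

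\paragraph{Sending test points.} There are $\Lambda^2$ independent slots for each level $j<J$. Let $r=\lceil8\rho^2\Lambda^{2J+2}\rceil$. For each slot, the server draws a standard Gaussian matrix $\Gamma\in\R^{d\times r}$ once and sends its columns to all clients. At the start of a group with first point $(m_0,S_0)$, it draws $\xi$ for the slot and sends $m_0+\frac12\lambda_{j+1}S_0\xi$. All vectors are sent in the original coordinates. For a visit to $(m,S)$, it forms
\[
e=m-m_0+\tfrac12\lambda_{j+1}(S-S_0)\xi,\qquad c=\frac{\|e\|^2}{\|\Gamma^\top e\|^2}\,\Gamma^\top e\in\R^r,
\]
with $c=0$ if $e=0$, and sends $c$. Each client adds $\Gamma c$ to its stored point.

We have $\Gamma c=e+\nu$, where $\nu$ is the projection of $\Gamma c$ onto $e^\perp$. Given $\xi$ and $\Gamma^\top e$, the vector $\nu$ is a centered Gaussian with covariance at most $\|c\|^2I$. Outside a negligible event, $\|e\|\le2\rho\Lambda^{J+1}$ and $\|\Gamma^\top e\|^2\ge r\|e\|^2/2$, and therefore $\|c\|\le1$. For the analysis, replace $\nu$ by $0$ when $\|c\|>1$. Then every slot holds a test point. For $\rho=1$ the server instead sends the test points themselves, with $\nu=0$, and clients store nothing.

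\paragraph{Weights.} Every client returns its loss at all test points. The server computes
\[
b_i=\Delta+\sum_{j<J}\pi_j\max_{\text{slots of level }j}D_i(X_j),\qquad\bar b=\frac1n\sum_ib_i.
\]
Each maximum is below $b_{ij}$ with probability at most $0.99^{\Lambda^2}$. By Lemma~\ref{lm:tail}, outside a negligible event we have $\|D_i\|_{y,4}\le b_i$ for all $i$. The same lemma gives $\E\bar b\le\Lambda^2d\,V(y)$.

\paragraph{Answering requests.} Draw $M$ independent pairs $(i,\xi)$, where $i$ has probability $b_i/(n\bar b)$. Estimate $V(y')$ by the average of
\[
\Delta+\frac{\bar b}{b_i}\sum_j\pi_jD_i(m'+\lambda_jS'\xi).
\]
This estimate is unbiased. By Lemma~\ref{lm:change}, its standard deviation is $O(\bar b/\sqrt M)$. A randomly shifted grid separates two numbers with probability at most their distance divided by the mesh. So each rounded answer, including $\tilde V$, differs from the ideal one with probability $O(\Lambda^2d/(\delta\sqrt M))$. Taking $M=\poly$ and a union bound shows that the simulation is exact with probability $1-O(1/d)$.

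For the test points, a client receives $\tO(d\rho^2)$ numbers once, $\tO(d)$ per group and $\tO(\rho^2)$ per visit. It makes $\tO(1)$ queries per visit. The requests cost $\poly$ in total. The losses are Lipschitz, and outside a negligible event all points have norm $\poly$. Thus $O(\log d)$ bits per number make the rounding errors smaller than any prescribed inverse power of $d$. Clients report values relative to their loss at the original origin, so these values are bounded too. This proves (i).

For (ii), draw $M$ fresh indices with the same probabilities. Let $\hat D$ be the average of the functions $(\bar b/b_i)D_i$, and let $\hat f(x)=f(0)+\ip{g_0}{x}+\hat D(x)$. The weights are at most $\bar b/\Delta\le d^{O(a)}$. Computing the variance at each level gives $\E\|\hat D-D\|_{y,2}\le(J+1)\bar b/\sqrt M$. Lemma~\ref{lm:change} and Markov's inequality finish the proof.\qed

\subsection{Proof of Lemma~\ref{lm:cov}}

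Let $\xi_t=t\xi+\sqrt{1-t^2}\,\xi'$, where $\xi'$ is an independent copy of $\xi$, and put
\[
c(t)=\E\ip{\nabla\psi(\xi)}{\nabla\phi(\xi_t)}-\ip{\E\nabla\psi}{\E\nabla\phi}.
\]
The Hermite expansion gives $c(t)=\sum_{l\ge1}c_lt^l$ with $\sum_l|c_l|\le L$. The coefficient $c_1$ is the left side of the claimed inequality.

For smooth functions, Gaussian integration by parts gives
\[
c'(t)=\E\tr\big(\nabla^2\psi(\xi)\,\nabla^2\phi(\xi_t)\big)\ge0.
\]
Mollification preserves convexity, so $c$ is nondecreasing on $[0,1]$ in general. Hence $0\le c(t)\le c(1)=\cov(\nabla\psi,\nabla\phi)$. The polynomial $\sum_{l\le k}c_lt^l$ is therefore bounded in absolute value by $c(1)+2^{-k}L$ on $[0,1/2]$. By the Markov brothers' inequality, its derivative on this interval is at most $4k^2$ times that bound. Evaluate the derivative at $0$.\qed

\section{Proofs for Section~\ref{sec:method}}

We use two published facts. A half-space that contains the mean of a log-concave probability density has mass at least $1/e$ \cite{LV}. For compact convex $K\subset\R^d$ and $s>0$, the Wills functional satisfies \cite{McM,Vitale}
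\begin{equation}\label{eq:wills}
\int_{\R^d}e^{-\dist(x,K)^2/(2s^2)}\,dx\le(2\pi s^2)^{d/2}\,e^{\omega(K)/s}.
\end{equation}

\subsection{Proof of Lemma~\ref{lm:ball}}

Let $C=\{c\in\cD:\Phi(c)\le t\}$. We first show that one visit to $y\in\cD$ yields either a point with $\Phi\le t+\eta$, or a closed convex set $E$ with $C\subseteq E\subseteq\cD$ and $\dist(y,E)\ge1/16$.

Let $\mathcal B$ be the part of $\cD$ within distance $1/16$ of $y$, and let $\delta'=1/\poly$. By Lemma~\ref{lm:basic}, $\nabla\Phi$ is $O(d\,V(y))$-Lipschitz near $\mathcal B$. Finite differences of requested values therefore give $\nabla\Phi$ on $\mathcal B$ to any accuracy $V(y)/\poly$. After $\poly$ steps, the Frank--Wolfe method finds $\hat y\in\mathcal B$ with duality gap at most $\delta'V(y)/2$ on $\mathcal B$. Lower the computed tangent plane at $\hat y$ by its possible error on $\cD$. This gives an affine function $\ell$ with
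\[
\ell\le\Phi\ \text{on }\cD,\qquad\min_{\mathcal B}\ell\ge\Phi(\hat y)-\delta'V(y).
\]
If $\min_{\mathcal B}\ell>t+\eta/2$, take $E=\{c\in\cD:\ell(c)\le t+\eta/2\}$. Otherwise, Lemma~\ref{lm:basic} applied at $\hat y$ gives
\[
\Phi(\hat y)-t\le\frac\eta2+\delta'\,O(d\,V(\hat y))\le\frac\eta2+O(\delta'd)\big((\Phi(\hat y)-t)_++d^2\Delta\big).
\]
For small enough $\delta'$ this implies $\Phi(\hat y)\le t+\eta$.

Now start at $y=y_0$, and repeatedly visit $y$ and replace it by its projection onto $E$. Stop if a point is found, if $\|y-y_0\|\ge2\rho$, or after $\lceil256\rho^2\rceil$ steps. All visits are within $2\rho$ of $y_0$. After $k$ projections, every $c\in C$ satisfies $\|y-c\|^2\le\|y_0-c\|^2-k/256$. With $e=y-y_0$, this reads
\[
2\ip{e}{c-y_0}\ge\|e\|^2+k/256.
\]
Under either of the last two stopping rules, the right side is at least $2\rho\|e\|$, and we return $u=e/\|e\|$. If some $E$ is empty or $e=0$, then $C$ is empty and any unit vector works.\qed

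\subsection{Proof of Lemma~\ref{lm:search}}

Let $y^*=(m^*,S^*)$ minimize $\Phi$ on $\cD$. By Assumption~\ref{as:phase}(ii), both $\Phi(y^*)$ and $\Phi(0,I)$ lie in $[f(0)-2\Lambda\Delta,\ f(0)+\Lambda\Delta]$. For $t$ in this interval, Algorithm~\ref{alg} maintains $\Phi(\bar y)\le t+g$. It makes $O(T\Lambda)$ updates of $\bar y$ and $O(w/s+1)=O(T)$ cuts. We show that it does not fail when $t\ge\Phi(y^*)$. Then $O(\Lambda)$ bisection steps prove the lemma.

Every cut satisfies
\begin{equation}\label{eq:margin}
\ip{u}{y^*-z}\ge10s.
\end{equation}
If $\|z'-z\|\ge10s$, this is a property of the projection. Otherwise, by convexity, the point $\bar y+(y^*-\bar y)/T$ has value at most $t+(1-1/T)g$. Lemma~\ref{lm:ball} then gives $\ip{u}{y^*-z'}\ge T\rho=20s$, and \eqref{eq:margin} follows.

Let $p_0$ be the initial density, let $h_l(y)=(5-\ip u{y-z}/s)_+$ for the $l$-th cut, and let $Z_k=\int p_0\,e^{-h_1-\dots-h_k}$. We have $h_l\ge4$ on a half-space that contains the current mean. Hence
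\[
Z_l\le\big(1-(1-e^{-4})/e\big)Z_{l-1}\le e^{-0.44}Z_{l-1}.
\]
Let $\mu=N(y^*,s^2I)$. By \eqref{eq:margin}, $\E_\mu h_l\le\E(N(0,1)-5)_+<0.01$. Jensen's inequality gives $\log Z_k\ge-{\rm KL}(\mu\|p_0)-0.01k$. Finally, $\dist(m,K)\le\|m-m^*\|$ and \eqref{eq:wills} give
\[
{\rm KL}(\mu\|p_0)\le\frac ws+\frac{\|S^*\|_{\rm F}^2}{2s^2}\le\frac ws+1,
\]
because $\|S^*\|_{\rm F}^2\le64\Lambda^2d$ and $s^2\ge w/400$. So $0.43k\le w/s+1$, and the limit on cuts is never reached.\qed

\subsection{Proof of Lemma~\ref{lm:next}}

\paragraph{Condition (ii).} The point
\[
y_c=\big(1-\tfrac2\Lambda\big)(x^*,0)+\tfrac2\Lambda(0,\Lambda I)=\big((1-\tfrac2\Lambda)x^*,\ 2I\big)
\]
lies in $\cD$, and $F(y_c)\le f^*+2\Delta$ by convexity. Comparing $\Phi(y)$ with $\Phi(y_c)$ gives
\begin{equation}\label{eq:value}
F(y)\le f^*+2\Delta+2\eta_0+\Delta\log(8\Lambda)\le f^*+\Lambda\Delta/2.
\end{equation}
This is condition (ii) in the new coordinates.

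\paragraph{First-order conditions.} By \eqref{eq:value} and Lemma~\ref{lm:basic}, $V(y)=O(d^2\Delta)$, and the second derivatives of $\Phi$ near $y$ are $O(d^3\Delta)$. Let $\theta=d^{-11}$. Taylor's formula gives
\begin{equation}\label{eq:foc}
\|e\|\le d^3\ \text{ and }\ \Phi(y+\theta e)\ge\min_\cD\Phi\quad\Longrightarrow\quad\ip{\nabla\Phi(y)}{e}\ge-\Delta/10.
\end{equation}
This applies to $e=c-y$ for every $c\in\cD$. With gradients taken at $y$, it gives $\ip{\nabla_mF}{x-m}\ge-\Delta/10$ for $x\in K$, and $\ip{\nabla_SF}{S-I}\le1.1\Delta$. Convexity between $y$ and $y_c$ then gives $\ip{\nabla_SF}{2I-S}\le2.1\Delta$. Define
\[
H:=S\,\nabla_SF=\sum_j\pi_j\lambda_j\,\E\big[S\nabla f(m+\lambda_jS\xi)\,\xi^\top\big].
\]
By Gaussian integration by parts, $H$ is symmetric and positive semidefinite. Since $S=2(S-I)+(2I-S)$, we have $\tr H\le4.3\Delta$. The tangent plane of $F$ at $y$, evaluated at $(x,0)$, therefore satisfies
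\begin{equation}\label{eq:tangent}
f^*-5\Delta\le\ell(x):=F(y)+\ip{\nabla_mF}{x-m}-\tr H\le f(x)\qquad(x\in K).
\end{equation}

\paragraph{The set $K'$ contains $m$ and $x^*$.} Define $\hat\ell$ and $\hat H$ from $\hat f$ in the same way. On the event of Lemma~\ref{lm:sim}(ii), we have $|\hat\ell-\ell|\le\Delta$ on $K$ and $\|\hat H-H\|_{\rm F}\le\Delta/d^2$. Also $\hat f(m)\le\hat F(y)\le f^*+\Lambda\Delta$, so $m\in K'$.

The random variable $\hat f(x^*)-\hat\ell(x^*)$ is nonnegative, and its mean is $f^*-\ell(x^*)\le5\Delta$. With probability at least $1-10/\Lambda^2$ it is at most $\Lambda^2\Delta/2$. In that case $x^*$ satisfies the new constraint with slack at least $\Delta$.

\paragraph{The width of $K'$.} Let $\phi$ be the support function of $S^{-1}(K'-m)$. Put $u=\nabla\phi$ and $x(\xi)=m+Su(\xi)\in K'$, and let $B=\E[u(\xi)\xi^\top]\succeq0$. The width of $K'$ in the new coordinates is $\Lambda\tr B$. Gaussian comparison gives the crude bound $\tr B\le\omega(K)\le d^2$.

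We first bound $\ip HB$ from above. Let $\psi_j(\xi)=\hat f(m+\lambda_jS\xi)/\lambda_j$. By convexity,
\[
f(m)+\Lambda^2\Delta\ \ge\ \hat f(x(\xi))\ \ge\ \hat f(m+\lambda_jS\xi)+\ip{\nabla\psi_j(\xi)}{u(\xi)-\lambda_j\xi}.
\]
After taking expectations and averaging with weights $\pi_j$, the right side becomes $\hat\ell(\E x(\xi))+\sum_j\pi_j\cov(\nabla\psi_j,u)$. So \eqref{eq:value} and \eqref{eq:tangent} give $\sum_j\pi_j\cov(\nabla\psi_j,u)\le2\Lambda^2\Delta$. The Lipschitz constants involved and $1/\Delta$ are $d^{O(a)}$. Lemma~\ref{lm:cov} with $k=O(\Lambda)$ therefore yields
\begin{equation}\label{eq:HB}
\ip HB\le\Delta+\ip{\hat H}{B}=\Delta+\sum_j\pi_j\lambda_j\big\langle\E[\nabla\psi_j(\xi)\xi^\top],B\big\rangle=O(\Lambda^{J+4}\Delta).
\end{equation}

We next bound $\ip HB$ from below. Let $P$ project onto the eigenspaces of $S$ with eigenvalue above $4\Lambda$, let $Q=I-P$, and let $Z=B-2PBP-P/d$. From $0\preceq B\preceq2PBP+2QBQ$ we get
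\[
-2PBP-P/d\ \preceq\ Z\ \preceq\ 2QBQ-P/d.
\]
Since $\|Z\|_{\rm F}\le4d^2$, we have $\theta^2Z^2\preceq(2\theta/d)I$. Hence $Q+P/4\preceq(I+\theta Z)^2\preceq P+4Q$, and so
\[
I\preceq S(I+\theta Z)^2S\preceq(8\Lambda)^2I.
\]
As $\Phi$ depends on $S$ only through $SS^\top$, \eqref{eq:foc} applies to $e=(0,SZ)$. It gives
\begin{equation}\label{eq:HB2}
\ip HB\ge\ip HZ\ge\frac\Delta d\big(\tr B-2\tr(PB)-1\big)-\frac\Delta{10}.
\end{equation}
By Gaussian comparison, $\tr(PB)=\E\ip{S^{-1}P\xi}{x(\xi)}\le w/(4\Lambda)$. Combining this with \eqref{eq:HB} and \eqref{eq:HB2},
\[
\Lambda\tr B\le w/2+O(d\Lambda^{J+5})\le w.
\]
This proves condition (i).\qed

\subsection{Proof of Theorem~\ref{th:upper}}

In the first phase, the original variable is $x/\sqrt d$, the set $K$ is the ball of radius $2\sqrt d$, and $\Delta=5$. Then $\omega(K)\le2d$ and $F(0,\Lambda I)-f^*\le2+2\Lambda\sum_j\pi_j\lambda_j\le5\Lambda$, so Assumption~\ref{as:phase} holds. After $O(\Lambda)$ phases, $f(0)-f^*\le\Lambda\Delta\le\varepsilon$. By Lemmas~\ref{lm:sim} and~\ref{lm:next}, the total failure probability is $O(1/\Lambda)$.

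Each phase has $N=\tO(\sqrt{d/\rho})$ groups of visits. For $\rho\le d^{1/5}$, both $d\rho^2$ and $N\rho^4$ are $\tO(d^{3/2}\rho^{-1/2})$. So Lemma~\ref{lm:sim} gives the stated costs for the visits. Collecting $f_i(0)$, $\nabla f_i(0)$ and $f_i(m)$ adds $O(n)$ queries and $\tO(nd)$ bits per phase.

It remains to count the queries used by the server's computations with $K$. This set is an ellipsoid intersected with $O(\Lambda)$ constraints, each involving $\poly$ clients. Separation from $K$ thus costs $\poly$ queries and bits. Every constraint has slack at $x^*$, so $K$ contains a ball of radius $d^{-O(a)}$. The ellipsoid method \cite{GLS} therefore computes distances, projections and linear minima to exponentially small error at cost $\poly$. All the estimates above tolerate such errors. The densities in Algorithm~\ref{alg} are log-concave with second moments $\poly$. They can be sampled using $\poly$ evaluations \cite{LV}, and $\poly$ samples give each mean within distance $s$ except with probability $1/\poly$. All of this is absorbed in the additive term.\qed

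\section{Proofs for Section~\ref{sec:lower}}

\subsection{Properties of the instance}

Let $P_j$ project onto the orthogonal complement of $v_1,\dots,v_j$. We have $\frac12\|P_jz\|^2\le W_j(z)\le\frac12\|z\|^2$. The Huber function is concave in the square of its argument, so also $W_j(z)\ge\tau\|z\|-\tau^2/2$. Hence $\gamma_j$ is $1$-Lipschitz, and
\begin{equation}\label{eq:gauge}
\|P_jz\|\le\sqrt{2q}\,\gamma_j(z),\qquad\|z\|\le d\,\gamma_j(z).
\end{equation}

Let $\Psi=\max\{\varphi_T,L_1,\dots,L_T\}\ge1$. In \eqref{eq:hard}, every client's maximum is at least $1$, and some client's maximum equals $\Psi$. Together with telescoping of the links, this gives
\begin{equation}\label{eq:lowerf}
f(x)\ge1+\frac{\Psi(x)-1}{n}-\frac{\ip{v_1}{z}}{nT\beta},\qquad\ip{v_1}{z}\le\ip{v_{j+1}}{z}+j\beta\Psi(x).
\end{equation}
Taking $j=T$ shows $f\ge1-1/n$. Let $z^*=\beta\sum_l(T+1-l)v_l$ and $x^*=(Yz^*,z^*)$. By \eqref{eq:param}, $W_T(z^*)\le\tau\beta T^2\le q$, and every link equals $1$ at $x^*$. So $f^*=f(x^*)=1-1/n$.

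Outside a negligible event, $\|Y\|\le2\sqrt d$. The instance then has parameters $G=3d^{9/2}$ and $R=3d^{3/2}$, and general $G,R$ follow by scaling. With these values, $\varepsilon<1/(4n)$ and the oracle radius is below $d^{-5}$.

\subsection{Many clients must try each link}

We define an \emph{ideal run}, which has a level $j$, initially $1$. A query $x$ at level $j$ is an \emph{attempt} if
\[
\ip{v_j}{z}\ge\tfrac\beta2\,\varphi_j(x).
\]
If client $o_j$ makes an attempt, the level increases by one before the query is answered. At level $j$, queries are answered from \eqref{eq:hard} with $\varphi_j$ in place of $\varphi_T$ and with only the links $l<j$. The run is stopped when the level exceeds $T/2$. Let $N_j$ be the number of distinct clients that make an attempt at level $j$.

\begin{lemma}\label{lm:attempts}
With probability $1-o(1)$, the real run agrees with the ideal run until the latter stops, and the output can be an $\varepsilon$-solution only if $\sum_{j\le T/2}N_j\ge nT/10$.
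\end{lemma}
\begin{proof}
Given the ideal history at level $j$, each $v_l$ with $j<l\le T$ is uniform on the unit sphere of the range of $P_j$, which has dimension at least $q/2$. By \eqref{eq:gauge} and concentration on the sphere, the next query satisfies
\begin{equation}\label{eq:hidden}
|\ip{v_l}{z}|\le\tfrac\tau2\,\gamma_j(z)\qquad\text{for all }l>j,
\end{equation}
except with probability $2Te^{-\tau^2/32}$. There are at most $d^{2a}$ queries. So outside a negligible event, \eqref{eq:hidden} holds for all queries and for the output.

Assume this, and let $x'$ be within $d^{-5}$ of a query $x$. If $\gamma_j(z')\le1$, then $\gamma_T(z')\le1$ as well, since $W_T\le W_j$. If $\gamma_j(z')>1$, then \eqref{eq:hidden} gives $|\ip{v_l}{z'}|\le\tau\gamma_j(z')$ for $l>j$. In that case $W_T$ and $W_j$ agree at $z'/\gamma_j(z')$, and so $\gamma_T(z')=\gamma_j(z')$. In both cases $\varphi_j(x')=\varphi_{j+1}(x')=\varphi_T(x')$.

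By \eqref{eq:param} and \eqref{eq:hidden}, the links $l>j$ are at most $\frac14\varphi_j(x)$ at $x$. Link $j$ is at most $\frac34\varphi_j(x)$ unless $x$ is an attempt. Since $\varphi_j\ge1$ and all terms are $3d^{9/2}$-Lipschitz, these links stay strictly below the wall at $x'$. So the ideal answers equal the real ones.

If the output is made at a level $j\le T/2$, then \eqref{eq:lowerf} and \eqref{eq:hidden} give $\ip{v_1}{z}\le\frac34T\beta\Psi(x)$, and hence $f(x)\ge f^*+1/(4n)$. A successful run must therefore complete all levels $j\le T/2$.

The ideal run depends on $o_j$ only through the outcomes of attempts at level $j$. So, given the history before that level, it is completed with $N_j<n/2$ with probability at most $1/2$. By Azuma's inequality, with probability $1-e^{-\Omega(T)}$ at least $T/5$ of the levels $j\le T/2$ are either not completed or have $N_j\ge n/2$.
\end{proof}

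\subsection{Each new direction costs $\Omega(d)$ bits}

Call a query \emph{clean} if $z\ne0$ and $d^4\|u-Yz\|_\infty\le\|z\|$. Every attempt is clean. We attach to each client a subspace $U$, initially $\{0\}$. A clean query is \emph{new} if $\dist(z/\|z\|,U)\ge1/d$, and in that case $z$ is added to $U$. For a stateless client, $U$ is reset at each contact. The following lemma is a variant of the orthogonal vector game of \cite{MSSV}.

\begin{lemma}\label{lm:new}
With first-order oracles, the following holds with probability $1-o(1)$ for every client and every $k\ge1$. No sequence of messages with fewer than $kp$ bits in total makes the client produce $k$ new queries among its first $\lfloor p/2\rfloor$ queries.
\end{lemma}
\begin{proof}
Fix all randomness except $Y$. Label each query by the row and sign of the $\ell_\infty$ term that the oracle used, or by $0$ if it used another term. Fix the messages, the $\lfloor p/2\rfloor$ labels, and the positions of the $k$ new queries. There are at most $4^{kp}(2p+1)^{p/2}2^{p/2}$ choices.

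For one choice, simulate the client with the answers that the labels prescribe. Its queries are then functions of the rows named in the labels, and the other rows, at least $p/2$ of them, are independent of these queries. For the choice to describe the real run, each selected $z/\|z\|$ must be at distance at least $1/d$ from the span of the earlier selected ones. Also, its inner product with every unnamed row must fall in a given interval of length $2d^{-4}$. Given the earlier inner products, this one is Gaussian with standard deviation at least $1/d$. So it falls in the interval with probability at most $d^{-3}$.

Each choice thus has probability at most $d^{-3kp/2}$, and all choices together have probability at most $(32(2p+1)/d^3)^{kp/2}$. Sum over $k$ and over the clients.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

With probability at least $2/3-o(1)$, the method succeeds and the conclusions of Lemma~\ref{lm:attempts} hold, as do those of Lemma~\ref{lm:new} in parts (ii) and (iii). We work on this event.

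\medskip\noindent(i) There are at least $nT/10$ pairs of a client and a level with an attempt. One contact can account for several pairs only if the level changes during it, and the level changes at most $T/2$ times. So at least $nT/10-T/2\ge nT/20$ contacts contain an attempt. Here $T=\Theta(\sqrt d/\log d)$.

\medskip\noindent(ii) Consider a client and a level $j$ of the ideal run. Suppose that the client's subspace $U$ has dimension at most $T$ when the level begins. Given the earlier history, $v_j$ is uniform on the unit sphere of the range of $P_{j-1}$. So, except with probability $e^{-\Omega(T)}$, its projection onto $P_{j-1}U$ has norm at most $\alpha:=4\sqrt{T/q}\le1/2$. By a union bound, we may assume this for all clients and levels.

Suppose that such a client makes an attempt $x$ at level $j$, but no new query at this level. By \eqref{eq:gauge}, $z=z'+e$ with $z'\in U$ and $\|e\|\le\|z\|/d\le\varphi_j(x)$. Therefore
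\[
\ip{v_j}{z}\le\alpha\|P_{j-1}z'\|+\varphi_j(x)\le\alpha\Big(\ip{v_j}{z}+(\sqrt{2q}+1)\varphi_j(x)\Big)+\varphi_j(x).
\]
This gives $\ip{v_j}{z}\le(8\sqrt{2T}+3)\varphi_j(x)<\frac\beta2\varphi_j(x)$, which contradicts the definition of an attempt.

Let $k_i$ be the number of new queries of client $i$. If $k_i\le T$, we have just shown that the client makes attempts at no more than $k_i$ levels. If $k_i>T$, the same bound is trivial. At most $n/24$ clients make more than $\lfloor p/2\rfloor$ queries, and they contribute at most $nT/48$ to $\sum_jN_j$. So the remaining clients have $\sum_ik_i\ge nT/20$. By Lemma~\ref{lm:new}, they receive at least $pnT/20$ bits. Here $T=\Theta((d/\log d)^{2/5})$.

\medskip\noindent(iii) For a stateless client, the first clean query of a contact is new. Apply Lemma~\ref{lm:new} with $k=1$. Each of the at least $nT/20$ contacts counted in (i) then has a message of at least $p$ bits or more than $\lfloor p/2\rfloor$ queries.\qed

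\subsection{Proof of Corollary~\ref{cor:smooth}}

Convolve each $f_i$ with a smooth symmetric probability density supported in the ball of radius $d^{-6}/n$. Then add $\|x\|^2/(20nR^2)$, where $R=3d^{3/2}$. The new losses have the stated properties, and one neighborhood query to $f_i$ determines all their derivatives at a point. By Jensen's inequality the new objective is at least $f$, and at $x^*$ it is at most $f^*+1/(8n)$. So a $1/(10n)$-solution of the new problem has $f(x)<f^*+1/(4n)$. This is the only property of the output that the proof of Lemma~\ref{lm:attempts} uses.\qed

\end{document}
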